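\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathbb L}\newcommand{\GG}{\mathbb G}
\newcommand{\MM}{\mathcal M}\newcommand{\FF}{\mathcal F_\Pi}
\newcommand{\Y}{\mathcal Y}\newcommand{\KK}{\mathcal K}
\newcommand{\ev}{\operatorname{ev}}\newcommand{\Loc}{\operatorname{Loc}}

\title{Iterated moments and information spectra:\\ two injectivity theorems in information cohomology}
\author{Claude}
\date{Autonomous unpublished manuscript}

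\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the Boolean information structure of $n\ge2$ variables with finite alphabets of size at least two. Lazovskiy, Kazantsev and Stasenko showed that, for each $m\ge1$, the cohomology of formal $m$-th moments of self-information embeds in information cohomology with measurable coefficients. We extend this to the module of all expectations of random variables built from self-informations by sums, products and conditional expectations. This module contains the moments of all orders, products of entropies, the varentropy and the covariances, so the result answers a question of these authors. We also replace polynomials by arbitrary Borel functions of the self-informations. The resulting map is injective in all degrees if and only if every alphabet has at least three letters. The first proof compares coefficients of logarithms in a finite difference identity; the second reduces to Cauchy's equation.
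\end{abstract}

\section{Introduction}

Baudot and Bennequin \cite{BB} and Vigneaux \cite{V} associate cohomology groups $H^k(S,G)$ with a structure $S$ of observables and a module $G$ on which the observables act. The basic module is $\FF$, the Borel functions of the probability law, and its basic class is the Shannon entropy in degree one. Classes of higher degree were found by Lazovskiy, Kazantsev and Stasenko \cite{LKS}. For $n\ge2$ jointly measurable finite variables they use the module $\LL^{(m)}$ of forms of degree $m$ in symbols $\lambda_T$, $\varnothing\ne T\subseteq[n]=\{1,\dots,n\}$. The morphism $\ev:\LL^{(m)}\to\FF$ replaces $\lambda_T$ by the self-information $\imath_T=-\log P_T(X_T)$ and takes the expectation. Their main theorem says that $\ev$ is injective on cohomology for each fixed $m\ge1$. It does not compare different orders $m$, and it does not cover products. They ask whether the coefficients can be enlarged so as to include products of entropies, the varentropy and the covariances \cite[\S6, Question~3]{LKS}.

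We show that one can close the coefficients under products and conditional expectations simultaneously. An \emph{iterated moment} is a function $P\mapsto\EE_PZ$, where $Z$ is given by a fixed formula built from real constants and the $\imath_T$ by sums, products and conditional expectations $\EE_P[\,\cdot\mid X_C]$. Since $C=\varnothing$ is allowed, iterated moments form an algebra. Examples are $H(P)^2$, $\operatorname{Cov}(\imath_T,\imath_{T'})$ and $\operatorname{Var}\EE[\imath_{[n]}\mid X_1]$. Iterated moments form a submodule $\MM\subset\FF$, which receives the map $\ev$ from $\LL=\bigoplus_{m\ge0}\LL^{(m)}$.

\begin{Theorem}\label{thm:A}
Let $S$ be the Boolean structure of $n\ge2$ variables $X_i$ with finite alphabets $\Y_i$, $|\Y_i|\ge2$. For every $k\ge0$ both maps
\[
H^k(S,\LL)\longrightarrow H^k(S,\MM)\longrightarrow H^k(S,\FF)
\]
are injective.
\end{Theorem}

Restricting the composite to one summand $\LL^{(m)}$ gives \cite[Theorem~1.1]{LKS}, which we do not use. The substance of Theorem~\ref{thm:A} is in degree $n$. There the class of a function $\varphi$ vanishes when $\varphi$ has a decomposition
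\begin{equation}\label{eq:dec}
\varphi(P)=\sum_{i}\sum_{a:\,P_i(a)>0}P_i(a)\,\varphi_i(P|_{X_i=a})+\sum_i\psi_i(P_{[n]\setminus i})
\end{equation}
with $\varphi_i,\psi_i$ in the coefficient module. Let $R\subset\LL([n])$ be the space of polynomials whose class in $H^n(S,\LL)$ is zero.

\begin{Corollary}\label{cor:B}
Under the hypotheses of Theorem~\ref{thm:A}, the following conditions on an iterated moment $\varphi$ are equivalent:
\begin{enumerate}[label=(\roman*)]
\item \eqref{eq:dec} holds on all laws, with iterated moments $\varphi_i,\psi_i$;
\item \eqref{eq:dec} holds on all positive laws, with arbitrary functions $\varphi_i,\psi_i$.
\end{enumerate}
If $\varphi$ is a polynomial in moments, they are also equivalent to
\begin{enumerate}[label=(\roman*),start=3]
\item $\varphi=\ev(g)+\sum_i\psi_i$, where $g\in R$ and $\psi_i$ is a polynomial in the moments of $P_{[n]\setminus i}$.
\end{enumerate}
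\end{Corollary}

For a nonempty multiset $\chi$ of nonempty subsets of $[n]$ put $M_\chi=\EE\prod_{T\in\chi}\imath_T$. Call an unordered product $M_{\chi_1}\cdots M_{\chi_r}$ \emph{full} if the sets occurring in it cover $[n]$.

\begin{Corollary}\label{cor:C}
Under the same hypotheses let $s=\min_i|\Y_i|$. The classes of the full products with $2\le r\le s$ factors are linearly independent in $H^n(S,\FF)/\ev_*H^n(S,\LL)$. The bound $s$ cannot be replaced by $s+1$.
\end{Corollary}

The case $r=2$ applies to all alphabets. Thus the $(3^n-1)/2$ covariances $\operatorname{Cov}(\imath_T,\imath_{T'})$ with $T,T'\neq\varnothing$ and $T\cup T'=[n]$, among them the varentropy, give classes that are independent of each other and of all moment classes.

Our second extension drops the restriction to polynomials. Let $\GG\supset\LL$ be the module of all Borel functions $g$ on the set of possible values of the vector $(\imath_T)_T$, and put $\ev(g)(P)=\EE_P\,g((\imath_T)_T)$. No growth condition is imposed. Indicator functions give the information spectrum, that is, the distribution of $(\imath_T)_T$. Exponentials give the power sums that define the R\'enyi entropies.

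\begin{Theorem}\label{thm:D}
Let $S$ be as in Theorem~\ref{thm:A}. The map $\ev_*:H^k(S,\GG)\to H^k(S,\FF)$ is injective for $k\ne n$. For $k=n$ it is injective if and only if $|\Y_i|\ge3$ for every $i$.
\end{Theorem}

The groups $H^k(S,\FF)$, $k\ge2$, are not determined here. In degree $n$ the second map of Theorem~\ref{thm:A} is never onto (Remark~\ref{rem:onto}).

\paragraph{Idea of the proofs.} From \cite{LKS} we take unnormalized laws, the removal of arbitrary summands by finite differences, and the algebraic independence of logarithms of linear forms. In \cite{LKS} the differences are first turned into differential operators. We keep the increments as independent variables instead. The shifted logarithms are then independent too, and the difference identity splits into one equation for each monomial in the logarithms. These equations say that an explicit product of projections kills the function, and this yields a decomposition inside $\MM$.

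For Borel functions we realize all laws on one measure space and split an event common to all variables. The third letter produces Cauchy's equation, as in the classical theory of sum form information measures \cite{AD,ESS}.

\paragraph{Organization.} Section~\ref{sec:facts} collects general facts, and Section~\ref{sec:M} constructs the module $\MM$. Section~\ref{sec:top} treats the top degree. Theorem~\ref{thm:A} and its corollaries are deduced in Section~\ref{sec:all}, and Theorem~\ref{thm:D} is proved in Section~\ref{sec:Borel}. Section~\ref{sec:open} contains two questions.

\section{Notation and preliminary facts}\label{sec:facts}

\subsection{Modules}
We always assume $n\ge2$ and $2\le|\Y_i|<\infty$. The objects of $S$ are the sets $y\subseteq[n]$, and $\Y_y=\prod_{i\in y}\Y_i$. A module $G$ has a real vector space $G(y)$ for each $y$, commuting idempotents $b_i$ on $G(y)$ for $i\in y$, and functorial maps $\iota:G(y')\to G(y)$ for $y'\subseteq y$ that commute with $b_i$, $i\in y'$. The groups $H^k(S,G)$ are the Ext groups from the constant module $\R$ to $G$ \cite{V}. For $i\notin y$ we write $\iota_i:G(y)\to G(y\cup i)$ and $d_i=(1-b_i)\iota_i$. We also put
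\[
\tilde e_A=\prod_{i\in A}(1-b_i),\qquad \Loc G=\sum_ib_iG([n])+\sum_i\iota_iG([n]\setminus i).
\]

The space $\FF(y)$ consists of the Borel functions on the simplex of all laws on $\Y_y$. Here $\iota$ is composition with the marginal, and $(b_i\varphi)(P)=\sum_{a:P_i(a)>0}P_i(a)\varphi(P|_{X_i=a})$. The space $\LL(y)$ is the polynomial ring in the $\lambda_T$, $\varnothing\ne T\subseteq y$. Here $\lambda_\varnothing=0$, and $b_i$ is the substitution $\lambda_T\mapsto\lambda_{T\cup i}-\lambda_i$.

\subsection{Cohomology}
The next statement is quoted in \cite[Propositions~2.1 and~2.2]{LKS} from a companion paper of the same authors. We include the short argument.

\begin{Proposition}[reduced complex]\label{prop:red}
Naturally in $G$, the groups $H^k(S,G)$ are the cohomology of the total complex of the cube $C^A=\tilde e_AG(A)$, $A\subseteq[n]$, with edge maps $d_i$. In particular $H^k(S,G)=0$ for $k>n$, and $H^n(S,G)=G([n])/\Loc G$.
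\end{Proposition}
\begin{proof}
Let $\mathsf P_A(y)$ be the ideal generated by $\tilde e_A$ in the algebra $\bigotimes_{i\in y}(\R\oplus\R b_i)$ if $A\subseteq y$, and zero otherwise. Then $\operatorname{Hom}(\mathsf P_A,G)=\tilde e_AG(A)$ is exact in $G$, so $\mathsf P_A$ is projective. The signed inclusions $\mathsf P_A\to\mathsf P_{A\setminus i}$ define a complex. Its value at $y$ is the tensor product over $i\in y$ of the complexes $\R(1-b_i)\hookrightarrow\R\oplus\R b_i$, so it resolves $\R$. For the last formula, note that $\tilde e_{[n]}$ is a projection with kernel $\sum_ib_iG([n])$.
\end{proof}

A constant module has $C^A=0$ for $A\neq\varnothing$, so it has cohomology only in degree zero.

\begin{Lemma}\label{lem:split}
Suppose that for all $y$ and $i\notin y$ there are linear maps $h_i:G(y\cup i)\to G(y)$ that commute with $b_j$ and $\iota_j$ for $j\ne i$ and satisfy $h_id_i=1$. Then $H^k(S,G)=0$ for $k<n$.
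\end{Lemma}
\begin{proof}
The map $h_i:C^{A\cup i}\to C^A$ is a left inverse of $d_i$ and commutes with $d_j$, $j\ne i$. We show by induction on $n\geq0$ that every commutative $n$-cube with such left inverses has a total complex which is exact below degree $n$. For $n=0$ there is nothing to prove. Since $d_n$ is injective, the total complex is quasi-isomorphic to that of the $(n-1)$-cube $C^{A\cup n}/d_nC^A$, shifted up by one degree. The maps $d_i,h_i$ with $i<n$ descend to this cube, so the induction hypothesis applies.
\end{proof}

\subsection{Arrays and logarithms}
An \emph{array} over $y$ is a vector $x=(x_c)_{c\in\Y_y}$ with $x_c\ge0$. For $T\subseteq y$ and $a\in\Y_T$ put $q_{T,a}(x)=\sum_{c:\,c_T=a}x_c$, and let $N=q_\varnothing$ be the total mass. These linear forms are pairwise non-proportional, because $|\Y_i|\ge2$.

For $y=[n]$ let $B_{i,a}x$ be the slice of $x$ on $\{c_i=a\}$, and let $B_{i,*}x=\sum_aB_{i,a}x$. Both are arrays over $[n]\setminus i$. We index these linear maps by $J=\{(i,a):i\in[n],\ a\in\Y_i\cup\{*\}\}$.

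For a function $\varphi$ of the law put $\Phi(x)=N\varphi(x/N)$ and $\Phi(0)=0$. Multiplying \eqref{eq:dec} by $N$ gives, as in \cite[Lemma~4.2]{LKS},
\begin{equation}\label{eq:slices}
\Phi(x)=\sum_{j\in J}f_j(B_jx)
\end{equation}
for some functions $f_j$. Indeed, the mass of $\{X_i=a\}$ and the conditional law are determined by $B_{i,a}x$, while $N$ and the marginal law are determined by $B_{i,*}x$. If \eqref{eq:dec} holds for positive laws, then \eqref{eq:slices} holds for positive arrays. If \eqref{eq:dec} holds for all laws, then \eqref{eq:slices} holds for all arrays.

\begin{Lemma}[cf.\ {\cite[Lemma~4.4]{LKS}}]\label{lem:log}
Let $\ell_1,\dots,\ell_k$ be pairwise non-proportional real linear forms, positive on a nonempty open set $U$. If a polynomial in $\log\ell_1,\dots,\log\ell_k$ whose coefficients are rational functions vanishes on $U$, then all its coefficients are zero.
\end{Lemma}
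\begin{proof}
Clear denominators and continue the identity analytically in the complement of the complex hyperplanes $\ell_i=0$. A loop around a generic point of $\ell_i=0$ adds $2\pi\sqrt{-1}$ to $\log\ell_i$ and fixes the other logarithms. At each point of $U$ the polynomial therefore vanishes on a translate of $(2\pi\sqrt{-1}\,\Z)^k$, and hence identically.
\end{proof}

\section{The module of iterated moments}\label{sec:M}

It is convenient to treat the logarithms of the $q_{T,a}$, including that of $N$, as variables $L=(L_{T,a})$ independent of the array.

\begin{Definition}[the module $\widehat\MM$]
An \emph{expression} over $y$ is a formula built from real constants and symbols $L_T$ by sums, products and unary symbols $E_C$. Here $T$ and $C$ are subsets of $y$, possibly empty. The value $Z(c;x,L)$ of an expression at a cell $c$ with $x_c>0$ is defined recursively. Constants, sums and products have their usual meaning, $L_T$ has the value $L_{T,c_T}$, and
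\[
(E_CZ)(c;x,L)=\frac1{q_{C,c_C}(x)}\sum_{c':\,c'_C=c_C,\ x_{c'}>0}x_{c'}Z(c';x,L).
\]
Let $\widehat\MM(y)$ be the space of the functions
\[
\langle Z\rangle(x,L)=\sum_{c:\,x_c>0}x_cZ(c;x,L).
\]
Let $\widehat\LL(y)$ be the subspace given by expressions containing no symbol $E_C$.
\end{Definition}

\begin{Lemma}\label{lem:coef}
Every $F\in\widehat\MM(y)$ is a finite sum $\sum_\gamma F_\gamma(x)L^\gamma$ over monomials $L^\gamma$. Each $F_\gamma$ is continuous on all arrays and homogeneous of degree one. On positive arrays it is a rational function whose denominator is a product of forms $q_{T,a}$. The function $F(x,0)$ is a constant multiple of $N$.
\end{Lemma}
\begin{proof}
By induction, $Z(c;x,L)$ is a polynomial in $L$ whose coefficients are bounded and continuous on $\{x_c>0\}$, homogeneous of degree zero, and rational of the stated kind on positive arrays. Boundedness implies that the coefficients of $x_cZ(c;x,L)$, extended by zero, are continuous on all arrays. This gives both the induction step for $E_C$ and the continuity of $F_\gamma$. At $L=0$ the value of $Z$ depends on neither $c$ nor $x$.
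\end{proof}

\subsection{Five operators}
Let $i\notin y$. For an array $x$ over $y\cup i$, write $x^a$ for its slice at $a\in\Y_i$ and $x^*=\sum_ax^a$. The variables over $y\cup i$ split into families indexed like the variables over $y$. The family $L^*$ consists of the $L_{T,b}$ with $i\notin T$, and the family $L^a$ of those with $i\in T$ and $b_i=a$. For $F\in\widehat\MM(y)$ put
\[
\iota_iF(x,L)=F(x^*,L^*),\qquad \sigma_iF(x,L)=\sum_aF(x^a,L^a).
\]

Now let $F\in\widehat\MM(y\cup i)$, and suppose that $x$ is supported on one slice $a$. Then $E_C$ acts as $E_{C\setminus i}$, and only the variables $L^*,L^a$ are read. Hence $F(x,L)=F^\flat(x^a;L^*,L^a)$ for a function $F^\flat$ independent of $a$. For $(x,L)$ over $y$ put
\[
\rho_iF(x,L)=F^\flat(x;L,L),\qquad h_iF(x,L)=F^\flat(x;L,0),\qquad h'_iF(x,L)=F^\flat(x;0,L).
\]
Induction on expressions shows that these five operators are induced by the following substitutions.
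\[
\begin{array}{c|ccccc}
&\iota_i&\sigma_i&\rho_i&h_i&h_i'\\\hline
L_T,\ i\notin T&L_T&L_{T\cup i}&L_T&L_T&0\\
L_T,\ i\in T&&&L_{T\setminus i}&0&L_{T\setminus i}\\
E_C&E_C&E_{C\cup i}&E_{C\setminus i}&E_{C\setminus i}&E_{C\setminus i}
\end{array}
\]
Thus they preserve $\widehat\MM$ and $\widehat\LL$, operators with different indices commute, and
\begin{equation}\label{eq:rel}
\rho_i\iota_i=\rho_i\sigma_i=h_i\iota_i=1,\qquad (h_i\sigma_iF)(x,L)=F(x,0).
\end{equation}
With $b_i=\sigma_i\rho_i$, both $\widehat\MM$ and $\widehat\LL$ are modules, and $b_i\iota_i=\sigma_i$.

\begin{Lemma}\label{lem:real}
The $\langle Z\rangle$ in which the symbols $L_T$ occur only through $\lambda_T=L_\varnothing-L_T$ form a submodule of $\widehat\MM$. The map $F\mapsto\varphi$, $\varphi(P)=F(P,\log q(P))$, embeds this submodule in $\FF$, with image $\MM$. Moreover,
\begin{equation}\label{eq:real}
N\varphi(x/N)=F(x,\log q(x))\qquad(x\neq0).
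\end{equation}
\end{Lemma}
\begin{proof}
The first claim follows from $b_i\lambda_T=\lambda_{T\cup i}-\lambda_i$. A variable $L_{T,a}$ with $q_{T,a}(x)=0$ is never read, so $\varphi$ is well defined. It is continuous on the relative interior of each face of the simplex, hence Borel. The image is $\MM$ by definition. Formula \eqref{eq:real} holds because $F$ is homogeneous in $x$ and is unchanged when one constant is added to all variables $L_{T,a}$.

Compatibility with $\iota_i$ is immediate. By \eqref{eq:real}, $P_i(a)\varphi(P|_{X_i=a})=(\rho_iF)(P^a,\log q(P^a))$, and summing over $a$ gives compatibility with $b_i$. If $\varphi=0$, then \eqref{eq:real} and Lemma~\ref{lem:log} give $F_\gamma=0$ on positive arrays. By continuity $F=0$.
\end{proof}

From now on we regard $\MM$ as a submodule of $\widehat\MM$. In the same way $g\mapsto\langle g\rangle$ embeds $\LL$ in $\widehat\LL$; to see that it is injective, take $x$ to be a point mass.

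\subsection{Concentration}
The description of $H^k(S,\LL)$ in the next proposition is the concentration theorem recalled in \cite[Theorem~2.3]{LKS}.

\begin{Proposition}\label{prop:conc}
Let $G$ be $\LL$ or $\MM$. Then $H^0(S,G)\cong H^1(S,G)\cong\R$, and $H^k(S,G)=0$ for $2\le k<n$. The map $H^n(S,G)\to H^n(S,\widehat G)$ is injective.
\end{Proposition}
\begin{proof}
The module $\widehat G$ is the direct sum of the constant module $\R N$ and the module of functions vanishing at $L=0$. The second summand is preserved by $h_i$, and on it $h_id_i=h_i\iota_i-h_i\sigma_i=1$ by \eqref{eq:rel}. Lemma~\ref{lem:split} gives $H^0(S,\widehat G)=\R N$ and $H^k(S,\widehat G)=0$ for $0<k<n$.

The operator $\partial=\sum_{T,a}\partial/\partial L_{T,a}$ generates the simultaneous translation of all the variables, so it commutes with $\iota_i$, $\sigma_i$ and $\rho_i$. We have $L_T=L_\varnothing-\lambda_T$, and $L_\varnothing$ can be taken out of every $E_C$. Hence $\widehat G(y)=\sum_{k\ge0}L_\varnothing^kG(y)$. For $F\in G(y)$ we have $\partial(L_\varnothing^kF)=kL_\varnothing^{k-1}F$. So the sum is direct, and
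\[
0\longrightarrow G\longrightarrow\widehat G\xrightarrow{\ \partial\ }\widehat G\longrightarrow0
\]
is an exact sequence of modules. Since $\partial N=0$ and $n\ge2$, its long exact sequence gives all the assertions.
\end{proof}

\section{Iterated moments in the top degree}\label{sec:top}

\begin{Proposition}\label{prop:top}
Let $G$ be $\LL$ or $\MM$, and let $F\in G([n])$. Suppose that the corresponding function $\varphi$ satisfies \eqref{eq:dec} on positive laws, with arbitrary $\varphi_i,\psi_i$. Then $F\in\Loc G$.
\end{Proposition}

\paragraph{Plan.} On the elements of $\widehat G([n])$ that vanish at $L=0$ consider the operators
\[
\pi_i=1-\iota_ih_i-\sigma_ih_i',\qquad \pi=\pi_1\cdots\pi_n .
\]
Since $\sigma_i=b_i\iota_i$, each $\pi_i$ is the identity modulo $\Loc\widehat G$. We compute the coefficients of $\pi F$ in \S\ref{ss:pi}, and show in \S\ref{ss:sep} that \eqref{eq:slices} forces them to vanish.

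\subsection{The coefficients of $\pi F$}\label{ss:pi}
For a monomial $L^\gamma\ne1$, the \emph{forms of $\gamma$} are the $q_{T,b}$ such that $L_{T,b}$ divides $L^\gamma$. Let $J_\gamma$ be the set of $j\in J$ such that all forms of $\gamma$ vanish on $\ker B_j$, that is, factor through $B_j$. Explicitly:
\begin{itemize}
\item $(i,*)\in J_\gamma$ if and only if $i\notin T$ for all forms $q_{T,b}$ of $\gamma$;
\item $(i,a)\in J_\gamma$ if and only if $i\in T$ and $b_i=a$ for all forms $q_{T,b}$ of $\gamma$.
\end{itemize}
So $J_\gamma$ contains at most one element for each $i$.

Let $p_{i,a}$ be the linear map that keeps the slice $\{c_i=a\}$ of an array and sets the other entries to zero. Let $p_{i,*}$ place $B_{i,*}x$ on the slice of one fixed letter of $\Y_i$, with zeros elsewhere. Then $B_jp_j=B_j$, and maps with different $i$ commute. For $I\subseteq J_\gamma$ put $p_I=\prod_{j\in I}p_j$.

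\begin{Lemma}\label{lem:pi}
If $F\in\widehat\MM([n])$ vanishes at $L=0$, then
\[
(\pi F)_\gamma(x)=\sum_{I\subseteq J_\gamma}(-1)^{|I|}F_\gamma(p_Ix)\qquad(L^\gamma\ne1).
\]
\end{Lemma}
\begin{proof}
By definition, $\iota_ih_iF$ is obtained by evaluating $F$ at $p_{i,*}x$ and setting all variables outside $L^*$ to zero. Likewise, the $a$-th summand of $\sigma_ih_i'F$ is obtained by evaluating $F$ at $p_{i,a}x$ and setting all variables outside $L^a$ to zero. Thus
\begin{equation}\label{eq:pi}
\iota_ih_iF=\sum_{\gamma:\,(i,*)\in J_\gamma}F_\gamma(p_{i,*}x)L^\gamma,\qquad
\sigma_ih'_iF=\sum_{a\in\Y_i}\ \sum_{\gamma:\,(i,a)\in J_\gamma}F_\gamma(p_{i,a}x)L^\gamma .
\end{equation}
If $J_\gamma$ has an element $j$ with first index $i$, then $\pi_i$ replaces $F_\gamma$ by $F_\gamma-F_\gamma\circ p_j$. Otherwise it leaves $F_\gamma$ unchanged.
\end{proof}

\subsection{Separation of the monomials}\label{ss:sep}
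\begin{Proposition}\label{prop:sep}
Let $F\in\widehat\MM([n])$ vanish at $L=0$. If $\Phi(x)=F(x,\log q(x))$ has the form \eqref{eq:slices} on positive arrays, with arbitrary $f_j$, then $\pi F=0$.
\end{Proposition}
\begin{proof}
Fix $L^\gamma\ne1$ and put $J'=J\setminus J_\gamma$.

\emph{Step 1: a difference identity.} Take independent vector variables $w,v\in\R^{\Y_{[n]}}$ and $\xi_j\in\ker B_j$, $j\in J'$. For $I\subseteq J_\gamma$ and $K\subseteq J'$ put
\[
x_{I,K}=w+p_Iv+\sum_{j\in K}\xi_j .
\]
All these arrays are positive on the open set where $v_c>0$ and $w_c>\sum_j|(\xi_j)_c|$ for every $c$. On this set
\begin{equation}\label{eq:diff}
\sum_{I\subseteq J_\gamma}\sum_{K\subseteq J'}(-1)^{|I|+|K|}\,\Phi(x_{I,K})=0 .
\end{equation}
Indeed, $B_jx_{I,K}$ does not change when $j\in J'$ is added to $K$, nor when $j\in J_\gamma$ is added to $I$. So the terms containing $f_j$ cancel in pairs.

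\emph{Step 2: the logarithms in \eqref{eq:diff}.} The left side of \eqref{eq:diff} is a polynomial in the logarithms of the forms $q_{T,b}(x_{I,K})$, with coefficients rational in $(w,v,\xi)$. Setting $v=0$ and $\xi=0$ in such a form gives $q_{T,b}(w)$. Hence two of these forms can be proportional only if they have the same index $(T,b)$ and are equal. By Lemma~\ref{lem:log}, once equal forms are identified, the coefficient of each monomial in the logarithms is zero.

\emph{Step 3: one coefficient.} Consider the monomial obtained from $L^\gamma$ by the substitution $L_{T,b}=\log q_{T,b}(w+v)$. The term of $\Phi(x_{I,K})$ with coefficient $F_\beta(x_{I,K})$ contributes to it exactly when $\beta=\gamma$ and
\[
q(x_{I,K})=q(w+v)\quad\text{identically, for every form $q$ of $\gamma$.}
\]
Each such $q$ factors through $B_j$ for all $j\in J_\gamma$, so $q\circ p_I=q$. The condition therefore holds for $K=\varnothing$ and every $I$. It fails if $K$ contains some $j$, because a form of $\gamma$ is then nonzero on $\ker B_j$. We obtain
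\[
\sum_{I\subseteq J_\gamma}(-1)^{|I|}F_\gamma(w+p_Iv)=0\qquad(w,v>0).
\]
By the continuity in Lemma~\ref{lem:coef} this remains true for $w=0$ and $v\ge0$. Lemma~\ref{lem:pi} now gives $(\pi F)_\gamma=0$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Proposition~\ref{prop:top}]
Constants lie in $\Loc G$, so we may assume that $F$ vanishes at $L=0$. By \eqref{eq:slices}, \eqref{eq:real} and Proposition~\ref{prop:sep}, we have $\pi F=0$. Hence $F=F-\pi F\in\Loc\widehat G$. By Propositions~\ref{prop:red} and~\ref{prop:conc}, $F\in\Loc G$.
\end{proof}

\begin{Remark}
The proof gives an explicit test: an iterated moment without constant term has zero class if and only if $\pi F=0$. For the varentropy,
\[
F=\sum_cx_cL_{[n],c}^2-\frac1N\Big(\sum_cx_cL_{[n],c}\Big)^2 .
\]
If $c$ and $c'$ differ in every coordinate and $L^\gamma=L_{[n],c}L_{[n],c'}$, then $J_\gamma=\varnothing$. So $(\pi F)_\gamma=-2x_cx_{c'}/N\ne0$.
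\end{Remark}

\section{All degrees; products of moments}\label{sec:all}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
It suffices to show that $H^k(S,G)\to H^k(S,\FF)$ is injective for $G=\LL$ and for $G=\MM$. For $k=n$ this follows from Proposition~\ref{prop:top}. By Propositions~\ref{prop:red} and~\ref{prop:conc} the only other nonzero groups are the lines $H^0$ and $H^1$, and we must check that their images are nonzero.

The constant $1$ gives a nonzero class in $H^0(S,\FF)$. In degree one we argue as in \cite[Proposition~5.1]{LKS}. The family $(\lambda_i)_i$ is a cocycle, since $b_i\lambda_i=0$ and $d_j\lambda_i=\lambda_i+\lambda_j-\lambda_{\{i,j\}}$ is symmetric in $i,j$. Its image is the nonzero family $(H(P_i))_i$. There are no nonzero coboundaries in degree one, because $\FF(\varnothing)$ consists of constants.
\end{proof}

\subsection{Polynomials in moments}
Put $\varrho=\prod_i(1-\iota_i\rho_i)$. The operator $\iota_i\rho_i$ acts on a product of moments factor by factor, through $\lambda_T\mapsto\lambda_{T\setminus i}$. So if $F$ is a product of $r$ moments $M_\chi$, then $F-\varrho F$ is a linear combination of products of $r$ moments, none of them full.

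\begin{Lemma}\label{lem:lin}
If a polynomial $F$ in moments satisfies condition (ii) of Corollary~\ref{cor:B}, then $\varrho F\in\LL([n])$.
\end{Lemma}
\begin{proof}
Since $\varrho$ kills constants, we may assume that $F$ vanishes at $L=0$. Then $\pi F=0$. Expanding $\pi$, we see that $F'=\prod_i(1-\iota_ih_i)F$ lies in the sum of the images of the $\sigma_i$. By Lemma~\ref{lem:coef}, the coefficients of $F'$ can therefore be written with denominators that are products of forms $q_{T,b}$ with $T\ne\varnothing$.

On the other hand, the coefficients of $F$ are polynomials divided by powers of $N$. By \eqref{eq:pi} the same is true of $F'$, because $p_{i,*}$ preserves $N$. Hence the coefficients of $F'$ are polynomials. Being homogeneous of degree one, they are linear.

The operator $\varrho$ kills the image of each $\iota_i$, so $\varrho F=\varrho F'$. Each $\iota_i\rho_i$ acts on the array by a linear substitution, so $\varrho F$ is linear in $x$. Thus $\varrho F(x,L)=\sum_cx_c\,\varrho F(\delta_c,L)$, where $\delta_c$ is the unit mass at $c$. At $\delta_c$ the moment $M_\chi$ takes the value $\prod_{T\in\chi}\lambda_T(c)$, where $\lambda_T(c)=L_\varnothing-L_{T,c_T}$. Therefore $\varrho F(\delta_c,L)=g(\lambda(c))$ for a polynomial $g$ independent of $c$, and $\varrho F=\langle g\rangle$.
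\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are clear, and (ii)$\Rightarrow$(i) is Proposition~\ref{prop:top} for $\MM$. Suppose that a polynomial $F$ in moments satisfies (ii). Then $F-\varrho F$ is a sum of polynomials in the moments of the marginals $P_{[n]\setminus i}$, and $\varrho F=\langle g\rangle$ by Lemma~\ref{lem:lin}. So $\ev(g)$ also satisfies (ii), and $g\in R$ by Proposition~\ref{prop:top} for $\LL$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
We first show that the $M_\chi$ satisfy no nonzero polynomial relation of degree at most $s$. Allowing the empty multiset, with $M_\varnothing=1$, write such a relation as
\[
\sum\kappa(\chi_1,\dots,\chi_s)\,M_{\chi_1}\cdots M_{\chi_s}=0
\]
with $\kappa$ symmetric. Put $\lambda^\chi=\prod_{T\in\chi}\lambda_T$. By Lemma~\ref{lem:real}, the polynomial $\sum\kappa(\chi_1,\dots,\chi_s)\prod_k\sum_cx_c\lambda^{\chi_k}(c)$ in $(x,L)$ is zero. Choose cells $c^1,\dots,c^s$, any two of which differ in every coordinate. The coefficient of $x_{c^1}\cdots x_{c^s}$ is $s!\sum\kappa(\chi_1,\dots,\chi_s)\prod_k\lambda^{\chi_k}(c^k)$. The $\lambda_T(c^k)$, $T\ne\varnothing$, are independent variables, so $\kappa=0$.

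Now let $F$ be a linear combination of full products with $2\le r\le s$, plus an element of $\LL([n])$, and suppose that its class is zero. By Lemma~\ref{lem:lin}, $\varrho F=\langle g\rangle$ for some $g$. This is a relation of degree at most $s$, and the full products with $r\geq2$ occur in it with the same coefficients as in $F$. These coefficients must vanish.

Finally, suppose $|\Y_1|=s$. The matrix $\big(\EE[\imath_1^{\,j}(\imath_2\cdots\imath_n)^k]\big)_{1\le j,k\le s+1}$ has rank at most $s$, because $\imath_1$ is a function of $X_1$. Its entries are distinct moments $M_\chi$, each involving all the variables. The vanishing of its determinant is a nontrivial linear relation between full products of $s+1$ factors.
\end{proof}

\begin{Remark}[failure of surjectivity]\label{rem:onto}
The space $\MM([n])$ has countable dimension, whereas the classes of the power sums $\sum_cP(c)^\alpha$, $0<\alpha<1$, are linearly independent in $H^n(S,\FF)$. To see this, suppose that a finite sum $\Phi=\sum_\alpha\kappa_\alpha N^{1-\alpha}\sum_cx_c^\alpha$ satisfies \eqref{eq:slices}. As in \eqref{eq:diff},
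\[
\sum_{K\subseteq J}(-1)^{|K|}\,\Phi\Big(w+\sum_{j\in K}\xi_j\Big)=0\qquad(\xi_j\in\ker B_j\text{ small}).
\]
Fix a cell $c$. Apply to this identity the monodromy minus the identity, first around $w_c=0$ and then around $N(w)=0$. No $\ker B_j$ is annihilated by both forms, so only terms with $K=\varnothing$ survive. We get $\sum_\alpha\kappa_\alpha|e^{2\pi\sqrt{-1}\alpha}-1|^2N(w)^{1-\alpha}w_c^\alpha=0$, and so all $\kappa_\alpha$ vanish.
\end{Remark}

\section{Borel functions of the self-informations}\label{sec:Borel}

\begin{Definition}[the module $\GG$]
Let $\KK(y)$ be the set of vectors $q=(q_T)_{T\subseteq y}$ of the form
\[
q_T=\mu\Big(\bigcap_{i\in T}U_i\Big),\qquad q_\varnothing=\mu(\Omega),\qquad q_y>0,
\]
where the $U_i$ are events in a finite measure space $(\Omega,\mu)$. Let $\widehat\GG(y)$ be the space of Borel functions on $\KK(y)$. These spaces form a module: $(b_ig)(q)=g((q_{T\cup i})_T)$, and $\iota$ is composition with the map that forgets coordinates. Let $\GG\subset\widehat\GG$ be the submodule of functions invariant under scaling of $q$. For $g\in\GG(y)$ put
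\[
\ev(g)(P)=\sum_{c:\,P(c)>0}P(c)\,g\big((P_T(c_T))_T\big).
\]
\end{Definition}

By inclusion--exclusion, $\KK(y)$ is linearly isomorphic to the set of nonnegative vectors indexed by $\{0,1\}^y$ with positive entry at $(1,\dots,1)$. So it is a convex cone with nonempty interior. Its points with $q_\varnothing=1$ are exactly the vectors $(P_T(c_T))_T$ with $P(c)>0$. Thus $\GG(y)$ is the space of Borel functions of the possible self-information vectors, and $\lambda_T=\log(q_\varnothing/q_T)$ embeds $\LL$ in $\GG$.

The map $\ev$ is a morphism. It clearly commutes with $\iota$. It commutes with $b_i$ because conditioning on $X_i=c_i$ turns $(P_T(c_T))_T$ into a multiple of $(P_{T\cup i}(c_{T\cup i}))_T$.

\subsection{Concentration}
Write a point of $\KK(y\cup i)$ as $(q',q'')$, where $q'=(q_T)_{T\subseteq y}$ and $q''=(q_{T\cup i})_{T\subseteq y}$. Then $(d_i\psi)(q',q'')=\psi(q')-\psi(q'')$. Let $o$ be the vector with all coordinates $1$. If $q\in\KK(y)$, then $(q+o,o)$ and $(q+o,q)$ lie in $\KK(y\cup i)$: take the disjoint union of two measure spaces, with $U_i$ equal to one of them. Put
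\begin{equation}\label{eq:h}
(h_ig)(q)=g(q+o,o)-g(q+o,q).
\end{equation}
The operators $b_j,\iota_j$ with $j\ne i$ are induced by linear maps that send $o$ to $o$, so they commute with $h_i$. Also
\begin{equation}\label{eq:hd}
h_id_i\psi=\psi-\psi(o),\qquad (h_ig)(o)=0 .
\end{equation}

We use one fact from group cohomology: \emph{the complex of Borel cochains of the group $\R_{>0}\cong\R$ with trivial coefficients $\R$ has cohomology $\R$ in degrees $0$ and $1$, and zero in higher degrees.} Indeed, this cohomology agrees with measurable cohomology \cite[Theorem~5]{Mo}, hence with continuous cohomology \cite[Theorem~A]{AM}. By van Est's theorem (see \cite{HM}) the latter is the cohomology of the one-dimensional Lie algebra.

\begin{Proposition}\label{prop:concG}
The conclusions of Proposition~\ref{prop:conc} hold for $G=\GG$.
\end{Proposition}
\begin{proof}
Let $\GG^p(y)$ be the space of Borel functions $f(t_0,\dots,t_p;q)$ on $\R_{>0}^{p+1}\times\KK(y)$ that are invariant under simultaneous scaling of all arguments. The module operations act on $q$. The alternating sum of the omissions of one $t_l$ defines a complex of modules
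\[
0\to\GG\to\GG^0\to\GG^1\to\cdots .
\]
It is exact, since for each $y$ the substitution $t_0=q_\varnothing$ is a contracting homotopy. The functions independent of $q$ form a subcomplex $\mathcal C^\bullet$, which is the homogeneous Borel cochain complex of $\R_{>0}$.

Setting $t_0=1$ identifies $\GG^p(y)$ with the space of all Borel functions on $\R_{>0}^p\times\KK(y)$. In particular $\GG^0=\widehat\GG$. In these coordinates $\GG^p$ is the direct sum of the constant module $\mathcal C^p$ and the module of functions vanishing at $q=o$. Lemma~\ref{lem:split} applies to the second summand, by \eqref{eq:h} and \eqref{eq:hd} with the $t_l$ as parameters. Hence $H^0(S,\GG^p)=\mathcal C^p$ and $H^k(S,\GG^p)=0$ for $0<k<n$.

Consider the spectral sequence $E_1^{p,k}=H^k(S,\GG^p)\Rightarrow H^{p+k}(S,\GG)$. It gives $H^k(S,\GG)=H^k(\mathcal C^\bullet)$ for $k<n$. It also shows that the kernel of $H^n(S,\GG)\to H^n(S,\widehat\GG)$ is a quotient of $H^n(\mathcal C^\bullet)$, which is zero because $n\ge2$.
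\end{proof}

\subsection{The top degree}
\begin{Proposition}\label{prop:topG}
Assume $|\Y_i|\ge3$ for all $i$, and let $g\in\GG([n])$. If $\ev(g)$ satisfies \eqref{eq:dec} on all laws, with arbitrary $\varphi_i,\psi_i$, then $g\in\Loc\GG$.
\end{Proposition}
\begin{proof}
Fix $q\in\KK([n])$. Realize it by events $U_1,\dots,U_n$ in an interval $\Omega$ with Lebesgue measure $\mu$. Put $O=\bigcap_iU_i$ and $t=\mu(O)=q_{[n]}$.

For events $A_i\subseteq D_i$ with $\mu(\bigcap A_i)>0$, let $g(\bigotimes_i[A_i|D_i])$ denote the value of $g$ at the point with coordinates
\[
\mu\Big(\bigcap_{i\in T}A_i\cap\bigcap_{i\notin T}D_i\Big),\qquad T\subseteq[n].
\]
Let $f(\bigotimes_i[A_i|D_i])$ be this value multiplied by $\mu(\bigcap A_i)$, and let it be zero if $\mu(\bigcap A_i)=0$. Extend both symbols multilinearly to formal sums of pairs. For $A\subseteq U_i$ put $\Delta_i(A)=[A|\Omega]-[A|U_i]$.

\emph{Step 1: removing the arbitrary functions.} For each $i$ choose a family $(A_i^a)_{a\in\Y_i}$ of disjoint events, with union $D_i$. These families define the array $x_c=\mu(\bigcap_iA_i^{c_i})$. For $\Phi(x)=N\ev(g)(x/N)$ we have
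\[
\Phi(x)=f\Big(\bigotimes_i\sum_a[A_i^a|D_i]\Big).
\]
The slice $B_{i,a}x$ depends on the $i$-th family only through $A_i^a$, and $B_{i,*}x$ only through $D_i$.

For each $i$ take disjoint $A,A'\subseteq U_i$, depending on $i$, and put $W=A\cup A'$. Replace the $i$-th family by the formal sum
\[
(A,A',\Omega\setminus W)-(W,\varnothing,\Omega\setminus W)-(A,A',U_i\setminus W)+(W,\varnothing,U_i\setminus W),
\]
where all letters beyond the first three receive the empty event. In this sum the events attached to any one letter cancel in pairs, and so do the unions. By \eqref{eq:slices}, the resulting signed sum of $4^n$ values of $\Phi$ is zero. Pairs $[\varnothing|D]$ contribute nothing to $f$. Hence $f(\bigotimes_i\alpha_i)=0$ whenever each $\alpha_i$ has the form $\Delta_i(A)+\Delta_i(A')-\Delta_i(A\cup A')$. By multilinearity, the same holds when each $\alpha_i$ has the form $\sum_l\Delta_i(A_l)-\Delta_i(U_i)$ for a finite partition $(A_l)$ of $U_i$.

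\emph{Step 2: splitting the common event.} Partition $O$ into events $O_1,\dots,O_m$ of positive measure, and partition each $U_i$ into $O_1,\dots,O_m$ and $U_i\setminus O$. Expand $f(\bigotimes_i\alpha_i)=0$. A term has $\bigcap A_i=\varnothing$, and so vanishes, if it uses some $U_i\setminus O$ or two different $O_l$. A term that uses exactly one $O_l$ has weight $\mu(O_l)$. The term that uses only the $U_i$ has weight $t=\sum_l\mu(O_l)$. Therefore
\[
\sum_l\mu(O_l)\;g\Big(\bigotimes_i\big(\Delta_i(O_l)-\Delta_i(U_i)\big)\Big)=0 .
\]

In the $l$-th summand, each coordinate of each argument of $g$ is either $\mu(O_l)$ or a coordinate of $q$. So this summand is $\omega(\mu(O_l))$ for a Borel function $\omega$ on $(0,t]$ that does not depend on the partition. We have shown that $\sum_l\omega(\theta_l)=0$ whenever $\theta_l>0$ and $\sum_l\theta_l=t$. Comparing partitions into one, two and three parts gives $\omega(t)=0$ and
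\[
\omega(\theta+\theta')=\omega(\theta)+\omega(\theta')\qquad(\theta+\theta'\le t).
\]
A Borel solution of Cauchy's equation is linear, so $\omega=0$. Thus, for every $O'\subseteq O$ of positive measure,
\begin{equation}\label{eq:rect}
g\Big(\bigotimes_i\big([U_i|\Omega]-[U_i|U_i]-[O'|\Omega]+[O'|U_i]\big)\Big)=0 .
\end{equation}

\emph{Step 3: a decomposition on $\{q_{[n]}\ge\theta\}$.} Fix $\theta>0$. Let $q$ vary subject to $q_{[n]}\ge\theta$, and take $\mu(O')=\theta$. The term $\bigotimes_i[U_i|\Omega]$ of \eqref{eq:rect} is $g(q)$. In every other term, each coordinate of the argument is $\theta$ or some $q_T$. If the $i$-th factor is $[O'|\Omega]$, only sets $T\not\ni i$ occur. If it is $[U_i|U_i]$ or $[O'|U_i]$, only sets $T\ni i$ occur. Hence on $\{q_{[n]}\ge\theta\}$ the function $g$ agrees with a function
\[
g_\theta=\sum_i(b_iu_{i,\theta}+\iota_iv_{i,\theta}),
\]
where $u_{i,\theta}$ and $v_{i,\theta}$ are functions on $\KK([n])$ and $\KK([n]\setminus i)$, extended by zero where they are not yet defined.

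\emph{Step 4: a global decomposition.} On arbitrary functions on $\KK([n])$ put $\tau_i=(1-d_ih_i)(1-b_i)$, with $h_i$ as in \eqref{eq:h}, and let $\tau=\tau_1\cdots\tau_n$. The operator $\tau_i$ kills the image of $b_i$. By \eqref{eq:hd} it also kills the image of $\iota_i$. For $j\ne i$ the operator $\tau_j$ preserves both images. Therefore $\tau g_\theta=0$.

The value $(\tau_ig)(q)$ involves only values of $g$ at points whose $[n]$-coordinate is $q_{[n]}$, $q_{[n]\setminus i}$ or $1$. So $(\tau g)(q)$ involves only points whose $[n]$-coordinate is at least $\min(q_{[n]},1)$. Taking $\theta$ equal to this minimum gives $(\tau g)(q)=(\tau g_\theta)(q)=0$. Thus $\tau g=0$.

Each $\tau_i$ preserves Borel functions and acts on them as the identity modulo $\Loc\widehat\GG$. Hence $g\in\Loc\widehat\GG$, and $g\in\Loc\GG$ by Proposition~\ref{prop:concG}.
\end{proof}

\subsection{Conclusion}
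\begin{proof}[Proof of Theorem~\ref{thm:D}]
For $k\ne n$, use Proposition~\ref{prop:concG} and the classes of $1$ and $(\lambda_i)_i$, as in the proof of Theorem~\ref{thm:A}. For $k=n$ and $|\Y_i|\ge3$, use Proposition~\ref{prop:topG}.

Suppose that some alphabet, say $\Y_1$, has two letters, and put
\[
g(q)=\frac{(q_{[n]\setminus1}-q_{[n]})(2q_{[n]}-q_{[n]\setminus1})}{q_\varnothing^2}.
\]
Two cells that differ only in the first coordinate, with probabilities $u$ and $v$, contribute $uv(u-v)+vu(v-u)=0$ to $\ev(g)$. So $\ev(g)=0$. Every element of $\Loc\GG$ is the sum of a function independent of $q_\varnothing$ and a function independent of $q_{[n]}$. Its mixed differences in these two variables therefore vanish in the interior of $\KK([n])$. But
\[
\frac{\partial^2g}{\partial q_\varnothing\,\partial q_{[n]}}=-\frac{2(3q_{[n]\setminus1}-4q_{[n]})}{q_\varnothing^3}
\]
is not identically zero. Thus $g$ represents a nonzero class in the kernel.
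\end{proof}

As an application, the entropy is essentially the only function of sum form whose class vanishes.

\begin{Corollary}\label{cor:sum}
Let $n\ge2$ and $|\Y_i|\ge3$ for all $i$, and let $\eta:(0,1]\to\R$ be Borel. The function $\sum_{c:P(c)>0}P(c)\eta(P(c))$ has a decomposition \eqref{eq:dec} on all laws if and only if $\eta(p)=\alpha+\beta\log p$ for some constants $\alpha,\beta$.
\end{Corollary}
\begin{proof}
Sufficiency is the chain rule for entropy. For necessity, apply \eqref{eq:rect} to $g=\eta(q_{[n]}/q_\varnothing)$, with $\mu(\Omega)=1$ and $U_1=\dots=U_n=O$. The value of a term depends only on $\bigcap A_i$ and $\bigcap D_i$. The formal differences $O-O'$ and $\Omega-O$ are idempotent under intersection. So \eqref{eq:rect} reduces to
\[
\eta(t)-\eta(1)-\eta(\theta)+\eta(\theta/t)=0\qquad(0<\theta\le t\le1).
\]
Hence $\eta-\eta(1)$ is a Borel solution of the logarithmic Cauchy equation, that is, a multiple of $\log$.
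\end{proof}

Laws with zeros are needed in Proposition~\ref{prop:topG}, in contrast with Corollary~\ref{cor:B}. The size of the support, given by $\eta(p)=1/p$, is constant on positive laws, but its class is nonzero by Corollary~\ref{cor:sum}.

\section{Open questions}\label{sec:open}
\begin{enumerate}[leftmargin=2em]
\item What is the kernel of $H^n(S,\GG)\to H^n(S,\FF)$ when some alphabets are binary?
\item Does the second map in Theorem~\ref{thm:A} remain injective if the probabilities $P_T(X_T)$ are admitted as generators of $\MM$, along with their logarithms?
\end{enumerate}

\end{document}
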